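\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{Theorem} (#1)\textbf{.}\itshape}{\par\medskip}

\begin{document}
\title{Elimination by Design in Population Games:\\ The Power and Limits of Non-Preferential Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Elimination by Design in Population Games}
\institute{}
\maketitle

\begin{abstract}
Network effects can keep a population on an inferior technology. Leonardos, Sakos, Courcoubetis and Piliouras showed that a temporary flat tax ends such a lock-in under Q-learning dynamics when there are two technologies with the same network effect. We ask how much can be achieved, under the same dynamics, by the whole class of non-preferential mechanisms. These may use full knowledge of the payoffs and of past play, and may tax or subsidize current size. They may not push a technology ahead of a rival that it has never beaten in income or in market share.

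For any number of technologies and any continuous payoffs that are locally Lipschitz at interior states, we determine exactly which states such mechanisms can approach. The answer is given by a preorder that extends risk dominance and is computable in polynomial time for linear payoffs. We also solve the problem for rules without memory, from initial states with distinct shares. Our main result concerns markets in which each payoff is nondecreasing in the technology's own share, any two payoff curves cross at most once, and there are no ties at the shares $1/m$. In every such market one tax, an income cap that is raised slowly after the shares have been equalized, attains the highest welfare that any non-preferential mechanism can guarantee from all initial states. The tax does not use the payoff curves or the identity of the best technology. With $n$ technologies, flat taxes can fall short of it by a factor of order $n/\ln n$.
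\end{abstract}

\section{Introduction}\label{sec:intro}

A technology with many users can be each user's best choice while being the worst choice for all of them together \cite{Art89}. The usual remedy is to name a better technology and subsidize it. A planner may be unable to do so. She may not know which challenger is best, she may not see who uses what, or she may be required to keep her policy technology-neutral \cite{Aza11}.

Leonardos, Sakos, Courcoubetis and Piliouras \cite{LSCP} asked which mechanisms remain available to such a planner, and they found one. A flat tax makes Q-learning agents less sensitive to payoffs. If it is raised above a critical level and then removed, the population leaves the wasteful technology for good. In their model the two technologies have the same network effect and differ only in cost, so the efficient one is ahead at every common scale of adoption.

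In many markets the ranking depends on scale. A challenger may be poor with few users and excellent with many, and it may have to share its early adopters with other challengers. Already with two strategies, more exploration can select an inefficient equilibrium \cite{LP21}. When a flat tax fails, one would like to know whether a better neutral policy exists or whether neutrality itself is the obstacle. We answer this question, and for a broad class of markets we identify an optimal policy.

\paragraph{Our model:} We keep the Q-learning dynamics of \cite{LSCP} and allow $n$ technologies with general payoffs. The planner controls the temperature and the net payoff of each technology. We call her intervention \emph{non-preferential} if any advantage that she gives to a technology over a rival of equal or smaller size is backed by evidence: at some time, that technology has earned more than the rival or has had more users. This class contains flat and progressive income taxes, taxes and subsidies on current market share, and prizes for past performance. The planner may know the game and tune all of these to it.

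\paragraph{Our solution: Elimination by design.} We first describe the limits of the whole class. Call a preorder on the technologies \emph{self-sustaining} if the payoffs respect it whenever the market shares do. Among the self-sustaining preorders that the initial shares respect, there is a largest one, which we call the \emph{lock-in order}. It is the only obstacle.

\begin{informal}{Informal statement of Theorem \ref{thm:order}}
From an interior state, non-preferential mechanisms can approach exactly the states whose shares respect the lock-in order. A strict equilibrium can be made permanent by a temporary mechanism if and only if no other technology is ranked weakly above it.
\end{informal}

The mechanism behind this theorem keeps records. For rules that depend only on current income and share, Theorem \ref{thm:memoryless} gives a second exact answer, and shows that a fee with two adjustable coefficients is as powerful as all such rules.

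Both mechanisms are tailored to the game. Our main result is that in markets with direct network effects neither records nor tailoring are needed. The planner first equalizes the shares, as in \cite{LSCP}. She then caps all incomes and raises the cap slowly. Technologies that earn more than the cap are indistinguishable to the agents, so none of them can run away with the market. The weakest one falls below the cap and loses its users to the others, which are then compared again at a larger scale. The market carries out an instant-runoff election.

\begin{informal}{Informal statement of Theorem \ref{thm:cap}}
Suppose that each payoff is a nondecreasing function of the technology's own share, that any two of these curves cross at most once, and that there are no ties at the shares $1/m$. From every interior state, the rising cap, run slowly enough, leads to the highest welfare that any non-preferential mechanism can guarantee.
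\end{informal}

In these markets the most efficient technology can be reached from every interior state exactly when its $m$-th hardest rival is beaten at market share $1/(m+1)$, for every $m$ (Corollary \ref{cor:harmonic}). For two technologies this is risk dominance. Progressivity is essential: there are markets in which the rising cap attains welfare $1$ and no flat-tax schedule ever exceeds $O(\ln n/n)$ (Proposition \ref{prop:gap}).

\paragraph{Robustness of findings.} In the same markets, the rising cap works on every network of communities and under small adversarial perturbations, and income taxes tailored to each community guarantee no more (Theorem \ref{thm:robust}). The rivals may also be partly compatible with one another. If a strict equilibrium has increasing returns in the sense of Appendix \ref{sub:compat}, then the rising cap implements it whenever any non-preferential mechanism can do so from equal shares (Theorem \ref{thm:compat}).

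\paragraph{Other related work.} The use of taxes as a temperature control goes back to Wolpert et al.\ \cite{Wol12} and Yang, Piliouras and Basanta \cite{Yan17}. The selection results in those papers and in \cite{LSCP,LP21} concern two strategies per player, and they do not compare the tax with other neutral instruments. Pigouvian pricing \cite{San07}, adoption insurance \cite{Dyb83} and adaptive payoff control \cite{Zin24} attach payments to specific actions. Lie-algebraic methods, which we use in Theorem \ref{thm:memoryless}, have been applied to replicator and related dynamics in \cite{Raj20,Zha26}.

Several of our ingredients have relatives elsewhere. The lock-in order is a greatest fixed point of the same kind as the simulation preorder for probabilistic processes \cite{Jon91}. Comparing the ranking of shares with the ranking of payoffs is the basis of M equilibrium \cite{Goe21}. Hofbauer and Weibull \cite{Hof96} studied how nonlinear transformations of payoffs change which strategies survive selection. Removing participants one at a time with a moving threshold is familiar from cost sharing and clock auctions \cite{Mou01,Mil20}. To our knowledge, the two characterizations and the optimality of the rising cap are new.

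\paragraph{Outline.} Sections \ref{sec:model} and \ref{sec:behavior} define the game, the dynamics and the class of mechanisms. Section \ref{sec:analysis} determines the reachable states, and Section \ref{sec:cap} presents the rising cap. Appendix \ref{sec:robust} treats robustness, Appendix \ref{sec:application} compares flat and progressive taxes in an application, and Appendix \ref{sec:proofs} contains the remaining proofs.

\section{Model: Population Game}\label{sec:model}

A unit mass of agents chooses among the technologies $A=\{1,\dots,n\}$, where $n\ge2$. A \emph{population state} is a point $x$ of the simplex $X$ of market shares. We write $e_k$ for full adoption of $k$ and $e_S$ for the even split among the members of $S\subseteq A$. The state $e_A$ is the \emph{uniform state}.

A user of technology $i$ earns the \emph{income} $u_i(x)$. Throughout, $u:X\to\R^n$ is continuous, and locally Lipschitz on the interior of $X$. We fix numbers $u_-<u_+$ between which all incomes lie. \emph{Welfare} is the average income before taxes, $\bar u(x)=\sum_ix_iu_i(x)$. Technology $k$ is a \emph{strict equilibrium} if $u_k(e_k)>u_j(e_k)$ for all $j\ne k$.

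\subsection{Markets with Direct Network Effects}

Section \ref{sec:analysis} makes no further assumption on the payoffs. Section \ref{sec:cap} concerns the following games.

\begin{definition}\label{def:market}
A \emph{market} is a game with $u_i(x)=f_i(x_i)$, where each $f_i$ is nondecreasing, that satisfies the two conditions below. We call $i$ \emph{more efficient} than $j$ if $f_i(1)>f_j(1)$.
\begin{itemize}
\item \emph{Single crossing.} If $i$ is more efficient than $j$ and $f_i(s)>f_j(s)$, then $f_i(s')>f_j(s')$ for all $s'\ge s$.
\item \emph{No ties.} We have $f_i(1/m)\ne f_j(1/m)$ for all $i\ne j$ and $m=1,\dots,n$.
\end{itemize}
\end{definition}

The leading example is $f_i(s)=V_is^{\alpha-1}-\gamma_i$ with $\alpha>1$, arbitrary network values $V_i\ge0$ and arbitrary costs $\gamma_i$. The difference of two such curves is monotone, so single crossing holds. Ties occur only on finitely many hyperplanes of the parameters $(V,\gamma)$. The game of \cite{LSCP} is the case $n=2$ and $V_1=V_2$.

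\section{Behavioral Model}\label{sec:behavior}

\subsection{Q-learning with Net Payoffs}

At time $t$, the planner turns the incomes into \emph{net payoffs} $v(t)\in\R^n$ and sets the control parameter $T(t)\ge0$. From an interior initial state $x^0$, the population follows the Q-learning dynamics
\[
\dot x_i=x_i\Big[v_i-\sum_jx_jv_j-T\Big(\ln x_i-\sum_jx_j\ln x_j\Big)\Big].
\]
For $v=u(x)$ this is the model of \cite{LSCP}. As there, raising $T$ represents a flat tax and $T=0$ represents no control. Let $\sigma_i(y)=e^{y_i}/\sum_je^{y_j}$. The dynamics are equivalent to
\begin{equation}\label{eq:scores}
x=\sigma(y),\qquad \dot y=v-Ty,\qquad y(0)=\ln x^0 .
\end{equation}
Adding a common number to all net payoffs does not affect $x$. Tax revenue can therefore be returned as a lump sum.

An \emph{intervention} is a pair $(v,T)$ of measurable, locally bounded functions of time. It may be generated by any feedback rule. It is \emph{temporary} if $v=u(x)$ and $T=0$ from some time on. It \emph{implements} $k$ if it is temporary and $x(t)\to e_k$. To implement a strict equilibrium, it suffices to get close to it.

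\begin{lemma}\label{lem:basin}
If $k$ is a strict equilibrium, then there are $\epsilon,\mu>0$ such that $u_k\ge u_j+\mu$ for all $j\ne k$ on $N=\{x:x_k\ge1-\epsilon\}$. The population does not leave $N$ while $T=0$ and $v_k=\max_jv_j$. Without intervention, it converges from $N$ to $e_k$.
\end{lemma}

\begin{proof}
The first claim follows from continuity. For $T=0$, the derivative of $\ln(x_j/x_k)$ is $v_j-v_k$. This is at most $0$ in the second claim and at most $-\mu$ in the third. \qed
\end{proof}

\subsection{Non-Preferential Mechanisms}

The \emph{record} of $k$ against $j$ is the largest lead that $k$ has ever had over $j$, in income or in share:
\[
\rho_{kj}(t)=\max_{0\le s\le t}\max\big\{0,\ u_k(x(s))-u_j(x(s)),\ x_k(s)-x_j(s)\big\}.
\]

\begin{definition}\label{def:neutral}
An intervention is \emph{non-preferential} if on every bounded time interval there is a constant $L$ such that, for all $j$ and $k$,
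\begin{equation}\label{eq:neutral}
v_k(t)-v_j(t)\le L\,\rho_{kj}(t)\qquad\text{whenever }x_k(t)\ge x_j(t).
\end{equation}
\end{definition}

The constant $L$ is arbitrary, so slight evidence may be rewarded heavily. Condition \eqref{eq:neutral} holds whenever the same formula is applied to every technology, provided that the formula is Lipschitz in the supremum norm and nondecreasing in the technology's history of incomes and shares. The formula may in addition depend on the current share in any Lipschitz way, and it may change over time. In particular, doing nothing is non-preferential.

The definition excludes rules that punish higher income or past success. Some restriction of this kind is needed. Otherwise a formally symmetric rule could recognize each technology by its history and treat it as the planner pleases.

\section{Analysis: Reachable Population States}\label{sec:analysis}

A class of interventions \emph{can approach} a state from $x^0$ if its members can bring the population arbitrarily close to that state.

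\subsection{The Lock-in Order}

For a preorder $\succeq$ on $A$, that is, a reflexive and transitive relation, let
\[
P(\succeq)=\{x\in X:\ x_j\ge x_k\text{ whenever }j\succeq k\}.
\]
This polytope contains the uniform state. The preorder is \emph{self-sustaining} if $u_j\ge u_k$ on all of $P(\succeq)$ whenever $j\succeq k$.

\begin{lemma}[Barrier]\label{lem:barrier}
Let $\succeq$ be self-sustaining and let $x^0\in P(\succeq)$ be interior. Under every non-preferential intervention, $x(t)\in P(\succeq)$ for all $t$. In particular, $\rho_{kj}(t)=0$ whenever $j\succeq k$.
\end{lemma}

Given $x^0$, let $j\succeq_0k$ mean that $x^0_j\ge x^0_k$, and define
\begin{equation}\label{eq:refine}
j\succeq_{r+1}k\quad\Longleftrightarrow\quad j\succeq_rk\ \text{ and }\ u_j\ge u_k\text{ on }P(\succeq_r).
\end{equation}
These preorders decrease, so they stabilize after at most $n(n-1)$ steps. The limit is the \emph{lock-in order} $\succeq_{x^0}$. It is self-sustaining, and its polytope contains $x^0$. It also contains every other preorder $\succeq$ with these two properties. Indeed, if $\succeq$ is contained in $\succeq_r$, then $P(\succeq_r)\subseteq P(\succeq)$, so every pair of $\succeq$ passes the test in \eqref{eq:refine}.

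\begin{theorem}[Power of non-preferential mechanisms]\label{thm:order}
Let $x^0$ be an interior state.
\begin{enumerate}
\item[(i)] The states that non-preferential interventions can approach from $x^0$ are exactly those of $P(\succeq_{x^0})$.
\item[(ii)] A strict equilibrium $k$ can be implemented from $x^0$ by a non-preferential intervention if and only if no $j\ne k$ satisfies $j\succeq_{x^0}k$. In that case, $n(n-1)+1$ phases with constant $(v,T)$ suffice.
\item[(iii)] It can be so implemented from every interior state if and only if it can be so implemented from the uniform state.
\end{enumerate}
\end{theorem}

In a symmetric $2\times2$ coordination game, the lock-in order of the uniform state ranks the risk-dominant strategy \cite{Har88} first. With more technologies, the definition is recursive for a reason. Evidence that separates one pair opens up new states, and at those states other pairs may be separated.

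\begin{corollary}\label{cor:linear}
Let $u(x)=Bx$ for a matrix $B$. For rational $B$ and $x^0$, the lock-in order can be computed in polynomial time. A planner who does not know $B$, but observes incomes and shares, can find the order with a non-preferential intervention of $O(n^3)$ constant phases.
\end{corollary}

\subsection{Rules without Memory}

A \emph{memoryless rule} has the form $v_i=\phi_t(u_i(x),x_i)$, where $\phi_t$ is nondecreasing in its first argument and locally Lipschitz on $\R\times(0,1)$, uniformly in $t$. Both $\phi_t$ and $T(t)$ are piecewise continuous in $t$. Such rules are non-preferential.

For a ranking $\pi$ of $A$, let $X_\pi$ be the closed set of states whose shares are weakly ordered by $\pi$. The \emph{overtaking graph} has the rankings as vertices. Suppose that $k$ is directly below $j$ in $\pi$, and that $\pi'$ is obtained by exchanging them. There is an arc from $\pi$ to $\pi'$ if $u_k>u_j$ at some point of $X_\pi\cap X_{\pi'}$.

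\begin{theorem}[Power of memoryless rules]\label{thm:memoryless}
Let $x^0$ be an interior state with distinct shares, ranked by $\pi_0$. Memoryless rules can approach exactly the union of the sets $X_\pi$ over the rankings $\pi$ reachable from $\pi_0$ in the overtaking graph. Every state of this union can be approached with $T=0$ and
\begin{equation}\label{eq:fee}
v_i=u_i(x)+a(t)\,x_i+b(t)\ln x_i,
\end{equation}
where $a$ and $b$ are real and piecewise constant. A strict equilibrium can be implemented by a memoryless rule if and only if it is first in some reachable ranking.
\end{theorem}

\begin{remark}
Memory can matter. Let $u_1=x_1$, $u_2=2x_2-0.4$ and $u_3=0.2$, with $x^0_1>x^0_2>x^0_3$. Technology $3$ is a strict equilibrium. A tie for first place occurs at a share of at least $1/3$, where $3$ earns less than either rival, so no memoryless rule implements it. On the other hand, \eqref{eq:refine} removes $2\succeq3$ at $e_1$ and $1\succeq2$ at $e_{\{1,2\}}$, and then removes $1\succeq3$ at $e_2$. So a rule with memory does implement it.
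\end{remark}

\section{Elimination by Design and the Rising Cap Mechanism}\label{sec:cap}

The \emph{rising cap mechanism} has two parameters, a duration $H$ and a speed $\kappa>0$. Net payoffs are $v_i=\min\{u_i(x),\theta(t)\}$, where the cap $\theta(t)$ is the same for everybody.

\begin{description}
\item[\emph{Phase 1: Equalization.}] For time $H$, the planner sets $\theta=u_-$ and $T=1$. All net payoffs are equal, so all log-ratios of shares shrink by the factor $e^{-H}$. This is the hot phase of \cite{LSCP} in its extreme form.
\item[\emph{Phase 2: Elimination.}] The planner sets $T=0$ and raises $\theta$ at speed $\kappa$. Technologies that earn more than the cap keep their relative sizes. A technology that earns less loses users to them.
\item[\emph{Phase 3: Expiry.}] When $\theta$ reaches $u_+$, the tax is zero and the intervention is over.
\end{description}

We now describe the outcome in a market. Call technology $k$ \emph{blocked} if, for some $m\ge2$, at least $m-1$ less efficient technologies $j$ satisfy $f_j(1/m)\ge f_k(1/m)$. The least efficient technology is never blocked. Let $k^*$ be the most efficient technology that is not blocked. Finally, say that $i$ has a \emph{head start} at $x^0$ if $x^0_i>x^0_j$ for some $j$ that is less efficient than $i$.

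\begin{theorem}[Optimality of the rising cap]\label{thm:cap}
Consider a market as in Definition \ref{def:market} and an interior state $x^0$.
\begin{enumerate}
\item[(i)] For all sufficiently large $H$ and sufficiently small $\kappa$, the rising cap implements $k^*$. Welfare converges to $f_{k^*}(1)$.
\item[(ii)] Under every non-preferential intervention, temporary or not, and at all times, every income is at most
\[
\max\{f_i(1):\ i=k^*\text{ or $i$ has a head start at }x^0\}.
\]
\end{enumerate}
No technology has a head start at the uniform state. Hence $f_{k^*}(1)$ is the highest welfare that non-preferential interventions can guarantee from all interior states.
\end{theorem}

Part (ii) also settles the case of a lock-in at an incumbent $W$ whose challengers have equal, smaller shares. Only $W$ can then have a head start. So no non-preferential policy ever produces more welfare than the better of two outcomes: full adoption of $W$, and the outcome of the rising cap.

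\begin{corollary}[Harmonic rule]\label{cor:harmonic}
Let $k$ be the most efficient technology of a market. For each rival $j$, let $s_j$ be the largest $s$ with $f_j(s)\ge f_k(s)$, or $0$ if there is none. Sort these break-even shares as $s_{(1)}\ge\dots\ge s_{(n-1)}$. Non-preferential interventions can implement $k$ from every interior state if and only if
\[
s_{(m)}<\frac1{m+1}\qquad\text{for }m=1,\dots,n-1 .
\]
In that case the rising cap implements it.
\end{corollary}

\begin{proof}
By single crossing, a share $s>0$ satisfies $f_j(s)\ge f_k(s)$ exactly when $s\le s_j$. So the condition says that $k$ is not blocked, that is, $k=k^*$. Now apply Theorem \ref{thm:cap}. \qed
\end{proof}

\begin{remark}\label{rem:runoff}
The technology $k^*$ is the winner of the following \emph{runoff}: while $m\ge2$ technologies remain, remove the one that earns least at share $1/m$. For example, let $f_1(s)=0.4+0.1s$, $f_2(s)=s$ and $f_3(s)=s-0.05$. At share $1/3$, the incumbent $1$ earns most and $3$ earns least. The cap keeps the incumbent from exploiting this lead while $3$ is removed. At share $1/2$, technology $2$ beats the incumbent and wins.
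\end{remark}

\paragraph{Properties and Practical Implementation.} The mechanism pays no subsidy, and the tax office needs to see only each agent's income. The path of the cap is fixed in advance. The payoff curves matter only through the bounds $u_\pm$ and through how slowly the mechanism must be run. If the curves are $\Lambda$-Lipschitz with values in $[0,1]$, where $\Lambda\ge1$, and every round of the runoff is decided by a margin of at least $\Delta$, then the proof shows that Phase 2 can be completed in time $16\Delta^{-2}\ln(10n\Lambda/\Delta)$. The marginal rate above the cap can be somewhat lower than $100\%$ (Theorem \ref{thm:robust}), but in large markets steep progressivity cannot be avoided (Proposition \ref{prop:gap}).

\section{Conclusions}

Under Q-learning dynamics, a non-preferential planner is constrained by the lock-in order and by nothing else. In markets with direct network effects and single crossing, the welfare that this constraint allows is attained by an income cap that rises on a fixed timetable. Detailed knowledge of the market, prizes for past performance and fees on size add nothing to the guarantee. When the harmonic rule fails, a planner who wants the efficient technology from every initial state has to give up neutrality in the sense of Definition \ref{def:neutral}.

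These statements concern deterministic dynamics of a continuum of myopic agents. In a finite population, chance can produce a lead that a planner could amplify, and forward-looking agents might abandon a technology before the cap reaches it. We have not analyzed either effect. We also do not know whether a comparably simple tax is optimal when agents have different payoff curves.

\appendix

\section{Structural Robustness of the Mechanism}\label{sec:robust}

Theorem \ref{thm:cap} assumes one well-mixed population, exact dynamics and incompatible technologies. We relax these assumptions in two steps.

\subsection{Networks and Perturbations}

Let there be finitely many communities $g$, each with its own state $x^g=\sigma(y^g)$. Community $g$ earns $u(\tilde x^g)$, where $\tilde x^g=\sum_hw_{gh}x^h$ and $(w_{gh})$ is any stochastic matrix. Each community follows \eqref{eq:scores} with its own net payoffs and temperature.

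\begin{theorem}\label{thm:robust}
Consider a market as in Definition \ref{def:market}.
\begin{enumerate}
\item[(i)] Suppose that all communities start at the interior state $x^0$. Let community $g$ have any locally bounded temperature $T^g(t)\ge0$ and net payoffs $\phi^g_t(u_i(\tilde x^g))$, where the schedules $\phi^g_t$ are nondecreasing and uniformly Lipschitz. Then the bound of Theorem \ref{thm:cap}(ii) holds in every community.
\item[(ii)] For every compact set $K$ of interior states and every $\epsilon>0$, there are $H,\kappa,\xi,t_0>0$, independent of the network, with the following property. Suppose that each community starts in $K$ and that the rising cap is applied. At all times, let an adversary change each net payoff by at most $\xi$ and raise each temperature by at most $\xi$. Then $x^g_{k^*}(t)\ge1-\epsilon$ for all $g$ and all $t\ge t_0$.
\end{enumerate}
\end{theorem}

Part (i) covers communities that learn at different speeds, since a speed can be absorbed into $\phi^g$ and $T^g$. Part (ii) covers a small intrinsic exploration rate and a top marginal rate slightly below $100\%$.

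\subsection{Partly Compatible Technologies}\label{sub:compat}

We return to general payoffs and fix a technology $k$. For states at which $k$ has a positive share, write $x\le_kx'$ if $x'_j/x'_k\le x_j/x_k$ for all $j$. We say that $k$ has \emph{increasing returns} if $x\le_kx'$ implies the following.
\begin{enumerate}
\item[(R1)] $u_k(x)\le u_k(x')$.
\item[(R2)] If $x_j\ge x_k$, $x'_j\le x'_k$ and $u_k(x)>u_j(x)$, then $u_k(x')>u_j(x')$.
\end{enumerate}
The most efficient technology of a market has this property. So does $k$ when $u(x)=Bx$, the matrix $B$ is nonnegative, and row $k$ vanishes off the diagonal. In that case $u_k=B_{kk}x_k$ and $(u_k-u_j)/x_k=B_{kk}-\sum_lB_{jl}x_l/x_k$. This describes an incompatible entrant whose rivals have any pattern of compatibility.

\begin{theorem}\label{thm:compat}
For a strict equilibrium $k$ with increasing returns, the following are equivalent.
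\begin{enumerate}
\item[(a)] Some non-preferential intervention implements $k$ from the uniform state.
\item[(b)] Every set $S\ni k$ with $|S|\ge2$ contains a $j$ with $u_j(e_S)<u_k(e_S)$.
\item[(c)] From every interior state, the rising cap implements $k$ for all sufficiently large $H$ and sufficiently small $\kappa$.
\end{enumerate}
\end{theorem}

\section{Application: A Fragmented Field of Challengers}\label{sec:application}

The motivating application of \cite{LSCP} is the replacement of Proof of Work by a cheaper consensus protocol. Such an incumbent may face many similar but mutually incompatible challengers. Each would beat the incumbent with a modest share of the market, but none has that share while the market is divided among all of them. The next result shows that a tax then has to be steeply progressive to help.

Call an income tax $v_i=\phi_t(u_i(x))$ \emph{$M$-flat} if all slopes of $\phi_t$ lie in $[\beta_t,M\beta_t]$, where $\beta_t$ and $1/\beta_t$ are positive and locally bounded. The temperature may be any locally bounded function. Flat taxes, including every schedule of the catastrophe mechanism of \cite{LSCP}, are the case $M=1$.

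\begin{proposition}\label{prop:gap}
Let $M\ge1$ and $n>12M(1+\ln n)$. There is a market with $n$ affine curves and an incumbent $W$ with the following property. Start at any interior state at which $W$ has a largest share and the others have equal shares. Under the rising cap, with $H$ large and $\kappa$ small, welfare converges to $1$. Under every $M$-flat tax, welfare never exceeds $6M(1+\ln n)/n$.
\end{proposition}

\begin{proof}
Put $\ell=\ln n$ and $q=e(1+\ell)/n$, and choose an irrational $c$ between $2Mq$ and $6M(1+\ell)/n$. Let $f_W\equiv c$ and $f_k(s)=s$. For the other $n-2$ technologies let $f_j(s)=s-\epsilon_j$, with distinct rational $\epsilon_j\in(0,q/(2\ell)]$. This is a market. The break-even shares of $k$ are $c<1/2$ and otherwise $0$. By Corollary \ref{cor:harmonic}, the rising cap implements $k$.

Now fix an $M$-flat tax. Put $d=y_W-y_k$ and $z_j=y_k-y_j$, and consider the cone defined by $0\le\ell z_j\le d$ for all $j\ne k,W$. It contains the initial state. On the cone,
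\begin{equation}\label{eq:small}
(1+d)\,x_k\le q .
\end{equation}
Indeed, $1/x_k=1+e^d+\sum_je^{-z_j}$. If $d\le\ell$, then every $z_j\le1$, so $x_k\le e/n$. If $d>\ell$, then $(1+d)x_k\le(1+d)e^{-d}\le(1+\ell)/n$.

On the face $z_j=0$ we have $\dot z_j\ge\beta_t\epsilon_j>0$. On the face $d=\ell z_j$, the temperature terms cancel. There $u_W-u_k=c-x_k>0$ and $0<u_k-u_j\le\epsilon_j+x_kz_j$, so \eqref{eq:small} gives
\[
\dot d-\ell\dot z_j\ \ge\ \beta_t\big[c-x_k-M\ell\epsilon_j-Mx_kd\big]\ \ge\ \beta_t\big[2Mq-Mq-Mq/2\big]>0 .
\]
The dynamics point strictly inward on every face, uniformly on bounded time intervals, so the trajectory stays in the cone. By \eqref{eq:small}, every income is then at most $c$. \qed
\end{proof}

\section{Appendix}\label{sec:proofs}

\subsection{Omitted Proofs: Section \ref{sec:analysis}}

\begin{proof}[of Lemma \ref{lem:barrier}]
Fix a bounded time interval starting at $0$. On it, $y$ stays in a cube $[-R,R]^n$. Let $\Lambda$ be a Lipschitz constant of $\sigma$ and $u\circ\sigma$ on this cube, in the maximum norm. Define
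\[
\omega(t)=\max_{s\le t}\ \max_{j\succeq k}\ \big(y_k(s)-y_j(s)\big)^+ .
\]
For $s\le t$, put $\hat y_j=\max\{y_k(s):j\succeq k\}$. This point lies in the cube, and $\|\hat y-y(s)\|_\infty\le\omega(t)$. By transitivity, $\hat x=\sigma(\hat y)$ lies in $P(\succeq)$. So if $j\succeq k$, then $\hat x_k\le\hat x_j$ and $u_k(\hat x)\le u_j(\hat x)$. It follows that $\rho_{kj}(t)\le2\Lambda\omega(t)$.

Let $z=y_k-y_j$ with $j\succeq k$. Then $z(0)\le0$. At almost every time at which $z>0$, \eqref{eq:scores} and \eqref{eq:neutral} give $\dot z=v_k-v_j-Tz\le2L\Lambda\omega$. Hence $\omega(t)\le2L\Lambda\int_0^t\omega$, and Gronwall's inequality gives $\omega=0$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:order}]
By Lemma \ref{lem:barrier}, no state outside $P(\succeq_{x^0})$ can be approached. For the converse, define the \emph{record order} at time $t$ by letting $j\succeq^tk$ if $\rho_{kj}(t)=0$. It is a preorder, it decreases with time, and its polytope contains $x^0$ and $x(t)$. Let $C^t$ be the cone of all $y\in\R^n$ with $y_j\ge y_k$ whenever $j\succeq^tk$. The map $\sigma$ sends the relative interior of $C^t$ onto the relative interior of $P(\succeq^t)$.

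\emph{One phase reaches any $y'$ in the relative interior of $C^t$.} Since $y(t)\in C^t$, the vector
\[
v=\frac{y'-e^{-h}y(t)}{1-e^{-h}}
\]
lies in $C^t$ for large $h$. Apply this $v$ with $T=1$ for time $h$. By \eqref{eq:scores}, $y(t+h)=y'$. Condition \eqref{eq:neutral} holds during the phase. If $\rho_{kj}(t)=0$, then $v_k\le v_j$. Otherwise $\rho_{kj}$ stays at least $\rho_{kj}(t)>0$, and a large $L$ suffices.

\emph{Collecting evidence.} Suppose that $\succeq^t$ is not self-sustaining. Then $u_k>u_j$ at some point of $P(\succeq^t)$, for some pair with $j\succeq^tk$. By continuity, this point can be taken in the relative interior. One phase takes the population there and removes the pair from the record order. After at most $n(n-1)$ phases, the record order is self-sustaining. It is then contained in $\succeq_{x^0}$ by maximality, and it contains $\succeq_{x^0}$ by Lemma \ref{lem:barrier}. One more phase reaches any point in the relative interior of $P(\succeq_{x^0})$. This proves (i).

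The state $e_k$ lies in $P(\succeq_{x^0})$ exactly when no $j\ne k$ has $j\succeq_{x^0}k$. So (ii) follows from the above and Lemma \ref{lem:basin}. For (iii), note that $\succeq_{x^0}$ is self-sustaining and that its polytope contains $e_A$. By maximality, it is contained in $\succeq_{e_A}$. \qed
\end{proof}

\begin{remark}
Each phase above applies one formula to all technologies. Let $h_j$ be the history of incomes and shares of $j$ up to the start of the phase, and let $\Phi(h)=\min_j[v_j+L\|(h-h_j)^+\|_\infty]$. This function is nondecreasing and Lipschitz. For large $L$ we have $v_k\le v_j+L\rho_{kj}$ for all pairs, so $\Phi(h_k)=v_k$.
\end{remark}

\begin{proof}[of Corollary \ref{cor:linear}]
Each of the at most $n(n-1)$ steps of \eqref{eq:refine} consists of at most $n^2$ linear programs. If $B$ is unknown, the planner proceeds in rounds. She first visits at most $n$ points in the relative interior of $P(\succeq^t)$ that span it affinely. If the record order has changed in the meantime, she starts a new round. Otherwise she now knows $u$ on $P(\succeq^t)$. She then either finds that $\succeq^t$ is self-sustaining and stops, or removes a pair as in the preceding proof. Every round except the last removes a pair. \qed
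\end{proof}

\begin{proof}[of Theorem \ref{thm:memoryless}]
Let $C_\pi=\sigma^{-1}(X_\pi)$, and let $C$ be the union of the cones $C_\pi$ over the reachable rankings.

\emph{The population stays in $C$.} We use Nagumo's theorem \cite{Nag42} in the following form. Let $F(t,y)$ be continuous, and locally Lipschitz in $y$. A closed set is forward invariant under $\dot y=F(t,y)$ if, for each of its points $y$ and each $t$, it contains $y+\epsilon F(t,y)$ for all small $\epsilon>0$. We apply this on each interval of continuity of the rule.

Let $y\in C_\pi$ with $\pi$ reachable, and let $v$ be the net payoffs at $x=\sigma(y)$. Suppose that $k$ is directly below $j$ in $\pi$, with $y_k=y_j$ and $v_k>v_j$. The two shares are equal and $\phi_t$ is nondecreasing in income, so $u_k(x)>u_j(x)$. Exchanging $j$ and $k$ therefore follows an arc, and the new cone still contains $y$. Each such exchange reduces the number of pairs that are ranked contrary to $v$. So we arrive at a reachable $\pi$ in which each adjacent pair, with $j$ above $k$, has either $y_j>y_k$, or $y_j=y_k$ and $v_j\ge v_k$. Then $y+\epsilon(v-Ty)\in C_\pi$ for small $\epsilon$, as required.

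\emph{Moving within a ranking.} Up to a common additive term, \eqref{eq:fee} gives
\begin{equation}\label{eq:knobs}
\dot y=u(\sigma(y))+a\,\sigma(y)+b\,y .
\end{equation}
The Chow--Rashevskii theorem \cite[Ch.~5]{Agr04} states the following. If the iterated Lie brackets of a family of smooth vector fields span the tangent space at every point of a connected manifold, then any two points can be joined by following the fields, forward or backward, for finitely many time intervals.

We apply it to $E(y)=y$ and $\sigma(y)$ on the interior of $C_\pi$. Multiplying a field by a positive smooth function does not change the span of the iterated brackets at a point. We may therefore compute with $Y(y)=(e^{y_i})_i$ in place of $\sigma$. For a polynomial $p$,
\[
\big[E,\ (p(y_i)e^{y_i})_i\big]=\big((y_ip(y_i)+y_ip'(y_i)-p(y_i))\,e^{y_i}\big)_i .
\]
Bracketing $Y$ with $E$ a total of $m$ times thus gives $(p_m(y_i)e^{y_i})_i$, where $p_m$ has degree $m$. The coordinates $y_i$ are distinct, so by the Vandermonde determinant these vectors span $\R^n$ for $m=0,\dots,n-1$.

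Hence, without the term $u$, piecewise constant $a$ and $b$ join any two interior points of $C_\pi$. Multiply $a$ and $b$ by a large number $\lambda$ and divide the durations by $\lambda$. In rescaled time, \eqref{eq:knobs} differs from the system without $u$ by $O(1/\lambda)$. So from any interior point of $C_\pi$, the fee \eqref{eq:fee} reaches a dense subset of $C_\pi$.

\emph{Following an arc.} Let $k$ pass $j$ along an arc from $\pi$ to $\pi'$. By continuity, $u_k>u_j$ at an interior state in $X_\pi\cap X_{\pi'}$ at which only $j$ and $k$ are tied. With $a=b=0$, the flow crosses the common face transversally there. Hence a nonempty open subset of $C_\pi$ flows into the interior of $C_{\pi'}$, and the previous step reaches that subset. Induction along paths shows that all reachable $X_\pi$ can be approached. The last claim follows from Lemma \ref{lem:basin}, since $e_k\in X_\pi$ exactly when $k$ is first in $\pi$. \qed
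\end{proof}

\subsection{Omitted Proofs: Section \ref{sec:cap}}

Number the technologies so that the runoff of Remark \ref{rem:runoff} removes them in the order $n,n-1,\dots,2$. Its winner is technology $1$. Put $\theta_m=f_m(1/m)$. Since there are no ties, there is a $\Delta>0$ with
\begin{equation}\label{eq:margin}
f_j(1/m)\ge\theta_m+\Delta\qquad\text{for all }j<m\le n .
\end{equation}
In particular, $\theta_{m-1}\ge f_{m-1}(1/m)\ge\theta_m+\Delta$. The first lemma shows that the cap carries out the runoff. The second shows that the runoff never discards a better technology that could have been saved.

\begin{lemma}\label{lem:runoff}
Choose $\zeta\in(0,1]$ so that $|f_i(s)-f_i(s')|<\Delta/4$ for all $i$ whenever $|s-s'|\le\zeta$, and put $\eta=\zeta/n$. Let $r_i=x_i/x_1$. Suppose that $|r_i-1|\le\eta$ for all $i$ after Phase 1, and that
\[
\kappa\le\frac{\Delta^2}{16\ln(2/\eta)} .
\]
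Then the rising cap implements technology $1$, and this technology is a strict equilibrium.
\end{lemma}

\begin{proof}
Let $c_{n+1}=u_-$, and let $c_m=\theta_m+3\Delta/4$ for $2\le m\le n$. Then $c_{m+1}\le\theta_m<c_m<u_+$. \emph{Stage $m$} is the period in which the cap moves from $c_{m+1}$ to $c_m$. We show, for $m=n,\dots,1$, that when the cap is at $c_{m+1}$,
\begin{equation}\label{eq:invariant}
|r_i-1|\le\eta\ \text{ for }i\le m,\qquad r_i\le\eta\ \text{ for }i>m .
\end{equation}
For $m=n$ this is the hypothesis. Assume it for some $m\ge2$.

\emph{The technologies $j<m$ stay above the cap during stage $m$.} At the start of the stage,
\[
x_j\ge\frac{1-\eta}{m+n\eta}\ge\frac1m-\frac{(n+m)\eta}{m^2}\ge\frac1m-\zeta .
\]
By \eqref{eq:margin}, their incomes exceed $c_m$. As long as this remains true, they all receive the largest net payoff, namely the cap. Their mutual ratios are then constant and every $r_i$ is nonincreasing. So their shares and incomes are nondecreasing, and their incomes exceed $c_m$ throughout the stage.

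\emph{Technology $m$ is removed during stage $m$.} Throughout the stage,
\[
x_m\le\frac{1+\eta}{1+\eta+(m-1)(1-\eta)}\le\frac1m+2\eta\le\frac1m+\zeta ,
\]
so $u_m<\theta_m+\Delta/4$. The cap spends time $\Delta/(4\kappa)$ in $[\theta_m+\Delta/2,\,c_m]$. During this time, $\ln r_m$ decreases at rate at least $\Delta/4$. It therefore decreases by at least $\Delta^2/(16\kappa)\ge\ln(2/\eta)$, and $r_m\le\eta$ at the end of the stage. This proves \eqref{eq:invariant} for $m-1$.

After stage $2$, we have $r_i\le\eta$ for all $i\ge2$. At every such state, $x_i\le1/n$ and $x_1\ge1/2$, so
\[
u_i\le\theta_i\le\theta_2\le f_1(1/2)-\Delta\le u_1-\Delta .
\]
In particular, technology $1$ is a strict equilibrium. The ratios $r_i$ remain nonincreasing for the rest of Phase 2. Afterwards, their logarithms decrease at rate at least $\Delta$. \qed
\end{proof}

For $\Lambda$-Lipschitz curves with values in $[0,1]$ and $\Lambda\ge1$, one can take $\zeta=\Delta/(5\Lambda)$. This gives the duration stated in Section \ref{sec:cap}.

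\begin{lemma}\label{lem:blocked}
Every technology that is more efficient than technology $1$ is blocked.
\end{lemma}

\begin{proof}
Let $k$ be such a technology, and let $m$ be the smallest label of a technology that is at least as efficient as $k$. Then $2\le m\le k$, and the technologies $1,\dots,m-1$ are all less efficient than $k$.

We claim that $f_m(1/m)\ge f_k(1/m)$. This is trivial if $m=k$. If $m<k$, then $m$ is more efficient than $k$, and $f_m(1/k)>f_k(1/k)$ by \eqref{eq:margin}. Single crossing carries this inequality to the larger share $1/m$.

By \eqref{eq:margin} again, $f_j(1/m)>f_m(1/m)\ge f_k(1/m)$ for all $j<m$. So $k$ is blocked. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:cap}]
Let $k$ be blocked at share $1/m$ by a set $J$ of $m-1$ less efficient technologies. By single crossing, $f_j\ge f_k$ on $[0,1/m]$ for all $j\in J$. Consider the preorder whose only nontrivial relations are $j\succeq k$ for $j\in J$. On its polytope we have $x_k\le1/m$, and so
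\[
f_j(x_j)\ge f_j(x_k)\ge f_k(x_k)\qquad\text{for all }j\in J .
\]
The preorder is therefore self-sustaining. If $k$ has no head start, then its polytope contains $x^0$. By Lemma \ref{lem:barrier}, under every non-preferential intervention and at all times,
\begin{equation}\label{eq:dominated}
x_k\le1/m\qquad\text{and}\qquad u_k\le u_j\ \text{ for all }j\in J .
\end{equation}

To prove (ii), start with any technology. While the current technology is blocked and has no head start, use \eqref{eq:dominated} to replace it by a less efficient one whose income is at least as high. This ends at a technology $i$ that is unblocked or has a head start. Its income is at most $f_i(1)$. If it is unblocked, then $f_i(1)\le f_{k^*}(1)$ by the choice of $k^*$.

To prove (i), note that the hypothesis of Lemma \ref{lem:runoff} holds for large $H$ and small $\kappa$. So the rising cap implements technology $1$ from any interior state, including the uniform one. The cap is non-preferential with $L=1$, so \eqref{eq:dominated} shows that technology $1$ is not blocked. By Lemma \ref{lem:blocked}, it equals $k^*$. \qed
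\end{proof}

\subsection{Omitted Proofs: Appendix \ref{sec:robust}}

\begin{proof}[of Theorem \ref{thm:robust}]
(i) Repeat the proof of Lemma \ref{lem:barrier}, taking the maximum in $\omega$ over the communities as well. Since $P(\succeq)$ is convex, it contains $\sum_hw_{gh}\sigma(\hat y^h)$. This point is within $\Lambda\omega$ of $\tilde x^g$. Both points lie in a fixed compact convex set of interior states, on which $u$ is Lipschitz. So for $j\succeq k$, the difference $u_k(\tilde x^g)-u_j(\tilde x^g)$ is at most a constant times $\omega$, and the same holds for the net payoffs. Gronwall's inequality gives $\omega=0$. Thus every $x^g$ and every $\tilde x^g$ stays in $P(\succeq)$, and the proof of Theorem \ref{thm:cap}(ii) applies in each community.

(ii) Write $k=k^*$. We may assume that $\epsilon$ is as small as in Lemma \ref{lem:basin}, with margin $\mu$. Use the coordinates $z_j^g=y^g_j-y^g_k$, and let
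\[
D=\{z:\ z_j\le\ln(\epsilon/n)\text{ for all }j\ne k\}.
\]
If all communities are in $D$, then $x^g_k\ge1-\epsilon$ and $\tilde x^g_k\ge1-\epsilon$ for all $g$.

Fix $\kappa$ as in Lemma \ref{lem:runoff}. As a reference, take the unperturbed trajectory on which every community begins Phase 2 at $z=0$. It solves the equations on every network. By Lemma \ref{lem:runoff}, it lies in the interior of $D$ at some time $t_1$ after the start of Phase 2, by which the cap has expired.

On the perturbed trajectory, $|z^g_j|\le C_Ke^{-H}+2\xi$ at the end of Phase 1, where $C_K$ depends only on $K$. Near the reference trajectory, the vector field is Lipschitz in the maximum norm over communities and technologies. The constant does not depend on the network, because $(w_{gh})$ is stochastic. By Gronwall's inequality, for $H$ large and $\xi$ small, all communities are in $D$ at time $t_0=H+t_1$. From then on, at a face $z^g_j=\ln(\epsilon/n)$ we have
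\[
\dot z^g_j\le-\mu+2\xi+\xi\ln(n/\epsilon),
\]
which is negative for small $\xi$. So no community leaves $D$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:compat}]
The rising cap is non-preferential, so (c) implies (a).

Suppose that (b) fails for a set $S$. Consider the preorder whose only nontrivial relations are $j\succeq k$ for $j\in S\setminus\{k\}$. Every interior state $x$ of its polytope satisfies $x\le_ke_S$. If $u_k(x)>u_j(x)$ for some $j\in S$, then (R2) would give $u_k(e_S)>u_j(e_S)$, which is false. By continuity, the preorder is self-sustaining. Lemma \ref{lem:barrier} then keeps $x_k\le1/|S|$, so (a) fails.

It remains to show that (b) implies (c). Let $N$ be as in Lemma \ref{lem:basin}, and put $r_j=x_j/x_k$. We claim that there is a $\delta\in(0,1)$ such that every $x\notin N$ with $\max_jr_j\le1+\delta$ has a technology $j$ with
\begin{equation}\label{eq:victim}
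r_j\ge\delta\qquad\text{and}\qquad u_j(x)\le u_k(x)-\delta .
\end{equation}
Otherwise, take counterexamples with $\delta\to0$, and let $x$ be a limit point. It has $\max_jr_j\le1$, and its support $S$ contains $k$ and at least one rival. Then $e_S\le_kx$. By (b) and (R2), some $j\in S$ has $u_j(x)<u_k(x)$. So \eqref{eq:victim} holds near $x$ for small $\delta$, a contradiction.

Take $H$ so large that $\max_jr_j\le1+\delta$ after Phase 1, and let $\kappa\le\delta^2/(4n\ln(4/\delta))$. Measure time from the start of Phase 2, and let $t_1$ be the first time at which $u_k=\theta$. On $[0,t_1]$, technology $k$ has the largest net payoff. Every $r_j$ is therefore nonincreasing, so $x_k$ is nondecreasing, and so is $u_k$ by (R1).

Suppose that $x(t_1)\notin N$. Then \eqref{eq:victim} applies throughout $[0,t_1]$. At time $0$ it gives $u_k\ge u_-+\delta$, so $t_1\ge\delta/\kappa$. For $t\in[t_1-\delta/(2\kappa),\,t_1]$,
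\[
\theta(t)\ge u_k(x(t_1))-\delta/2\ge u_k(x(t))-\delta/2 .
\]
At each such time, the technology $j$ of \eqref{eq:victim} earns at least $\delta/2$ less than the cap. Hence the nonnegative function
\[
\Psi=\sum_{j\ne k}\max\{0,\ \ln(2r_j/\delta)\}
\]
decreases at rate at least $\delta/2$ almost everywhere on this interval. It therefore decreases by at least $\delta^2/(4\kappa)\ge n\ln(4/\delta)$. This is impossible, since $\Psi\le(n-1)\ln(4/\delta)$.

So $x(t_1)\in N$. On $N$, technology $k$ has the largest net payoff under any cap, and Lemma \ref{lem:basin} completes the proof. \qed
\end{proof}

\end{document}
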